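# Trace Norm Completion of Third-Order Tensors from Arbitrary Masks

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper we characterize, up to polynomial changes of the parameters and a logarithm, the masks from which all incoherent third-order tensors of low multilinear rank can be completed stably. The mask is arbitrary. It may be sparse, structured, or chosen after seeing the data. The characterization uses one number, the defect, which is computed by a semidefinite program on each slice of the mask. First, we show that a small defect makes tensor trace norm minimization exact, with no assumption on the singular values or the core. Second, we show that stability of any method, efficient or not, forces a small defect. Here stability means that bounded noise causes a proportional error in every slice. Together these results show that the trace norm is polynomially close to optimal on every mask. If some method has stability constant $K$ at rank $R$ and coherence 12, with $R$ at most a sixteenth of the shortest side, then the trace norm exactly recovers every tensor whose rank $r$ and coherence $\mu$ satisfy $\mu^2r^{5/2}\le c_0R/(K^2\log N)$, where $N$ is the number of entries. We also show that the trace norm fills holes of any shape that cover at most a fraction $1/(100\mu^2r^2)$ of each slice. No method can improve this fraction by more than a constant factor.

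**Index Terms—** Tensor completion, trace norm, deterministic sampling, stability.

## 1 Introduction

Missing values in visual data are seldom placed at random. A sensor loses the same pixel in every frame, a user erases an object, or a compression scheme reuses one mask for all inputs. Liu, Musialski, Wonka, and Ye [1] proposed to fill such values by minimizing the tensor trace norm, an average of the trace norms of the unfoldings. They observed that it succeeds where matrix completion of an unfolding, or of each slice, fails. They left the recovery theory open.

Most of the later theory fixes a tensor and then draws the mask at random. This does not cover a given hole, or a mask that depends on the data. For these, one needs a guarantee that holds for all tensors of a class at once. Two questions arise. Which masks admit such a guarantee? On a given mask, how much is lost by using the trace norm instead of the best possible method?

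For matrices, exact guarantees of this kind are very weak. Under standard incoherence, they require a constant fraction of all entries [11]. We show that order three behaves differently, and we make three contributions.

1) We define the defect of a mask and prove that a small defect implies exact recovery by the program of [1]. This covers masks with a bounded number of observations per fiber.
2) We prove that every method that is stable in each slice needs a small defect. Hence convex programming matches every such method on every mask, up to a polynomial loss and a logarithm.
3) We find, up to a constant factor, the fraction of each slice that may be erased arbitrarily.

### 1.1 Notation

We follow [1]. Tensors $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$ have unfoldings $\mathcal X_{(i)}$ and $N=I_1I_2I_3$ entries. The mask $\Omega$ is the set of observed positions, $\bar\Omega$ is its complement, and $\mathcal X_\Omega$ is $\mathcal X$ with all entries outside $\Omega$ set to zero. A mode-$c$ *slice* fixes the $c$-th index, and a mode-$c$ *fiber* fixes the other two. The letters $a,b,c$ denote the three modes in some order.

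For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, trace and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\operatorname{rms}(X)$ is the root mean square of the entries. We write $\circ$ for the entrywise product and $J$ for an all-ones matrix. The numbers $c_0,C_0,C$ are positive absolute constants.

### 1.2 Organization

Section 2 discusses related work, and Section 3 states the problem and the main theorem. Sections 4 and 5 give the sufficient and the necessary condition. Section 6 treats holes and compares models, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

Candès and Recht [2] proved exact matrix completion from random entries. The tensor program was introduced in [1] and studied further by Gandy *et al.* [3] and Huang *et al.* [4]. Mu *et al.* [5] showed that it needs order $rn^2$ Gaussian measurements for an $n\times n\times n$ tensor of rank $r$. Other methods work with about $n^{3/2}$ random entries at constant rank [6], [7], [8], [9]. These results concern one tensor and an independent random sample, so they do not conflict with ours.

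For deterministic matrix sampling, Heiman *et al.* [10] obtained approximate recovery from expanders. Bhojanapalli and Jain [11] obtained exact recovery under an additional strong incoherence condition. They also showed that standard incoherence is not enough, even with a quarter of the entries. Reweighting a mask to approximate a rank-one matrix is due to Lee and Shraibman [12]; see also [13], [14]. Our defect applies this idea to each slice.

The closest result in spirit is that of Chatterjee [15]. He characterized the sequences of dense matrix masks that allow asymptotically accurate completion, and showed that a modified trace norm program succeeds on all of them. Our theorem is finite, includes sparse masks, and concludes exact recovery by the unmodified program.

For tensors, Harris and Zhu [16] proved approximate recovery from hypergraph expanders by minimizing a nonconvex quasinorm. Ashraphijuo *et al.* [17] gave combinatorial conditions under which generic tensors have finitely many completions. We know of no earlier comparison, valid on every mask, between a convex tensor program and all other methods.

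Our proofs use the entrywise product estimates common in [10], [11], a splitting by mode projections as in [6], and random projection of factorizations as in [18]. The passage from slices to the whole tensor resembles local-to-global arguments for high-dimensional expanders [19].

## 3 The Formulation of Completion from a Given Mask

### 3.1 Convex Formulation

We use the tensor trace norm with equal weights, $\|\mathcal X\|_*=\frac13\sum_i\|\mathcal X_{(i)}\|_*$. Given data $\mathcal Y_\Omega$ and a noise level $\delta\ge0$, the program is

$$\min_{\mathcal X}:\ \|\mathcal X\|_*\qquad s.t.:\ \|(\mathcal X-\mathcal Y)_\Omega\|_\infty\le\delta. \tag{1}$$

For $\delta=0$ this is the program of [1].

A subspace of $\mathbb R^m$ with orthogonal projector $P$ is *$s$-incoherent* if $\|Pe_j\|^2\le s/m$ for all $j$. For $1\le r\le s$, let $\mathbb M(r,s)$ be the class of tensors whose three unfoldings have rank at most $r$ and $s$-incoherent column spaces. With the usual coherence parameter, $s=\mu r$. Nothing else is assumed about these tensors.

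A *method* is any map from $(\mathcal Y_\Omega,\delta)$ to a tensor $\hat{\mathcal X}$. It may depend on $\Omega$ and on the class. It is *$K$-stable* on a class if, for every $\mathcal T$ in the class and every $\delta\ge0$,

$$\|(\mathcal Y-\mathcal T)_\Omega\|_\infty\le\delta\quad\Longrightarrow\quad\text{every slice of }\hat{\mathcal X}-\mathcal T\text{ has rms at most }K\delta .$$

For a video, this asks in particular that every frame be accurate.

### 3.2 The Defect of a Mask

For a matrix mask $G\subset[m]\times[n]$ and $1\le L\le\infty$, define

$$\lambda_L(G):=\min\left\{\frac{\|J-W\|}{\sqrt{mn}}\ :\ W=W_G,\ \|W\|_1\le Lmn\right\}. \tag{2}$$

The *defect* $\lambda_L(\Omega)$ is the largest value of $\lambda_L(G)$ over the $I_1+I_2+I_3$ slices $G$ of $\Omega$. It is at most 1, and it cannot increase when $L$ or $\Omega$ grows. Each slice requires one semidefinite program. The weights of different slices need not agree.

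### 3.3 The Main Theorem

**Theorem 1.** *Let $\Omega$ be any mask, let $K\ge1$, and let $R\le\min_iI_i/16$ be a positive integer. Suppose that some method is $K$-stable on $\mathbb M(R,12R)$, and that*

$$s^2\sqrt r\le\frac{c_0R}{K^2\log N}.$$

*Then every $\mathcal T\in\mathbb M(r,s)$ is the unique solution of Eq. (1) with $\mathcal Y=\mathcal T$ and $\delta=0$. Moreover, Algorithm 1 below is $CKs^{3/2}r^{3/4}$-stable on $\mathbb M(r,s)$.*

The trace norm program uses neither the weights in Eq. (2) nor any information about the competing method.

## 4 A Sufficient Condition for Trace Norm Completion

### 4.1 Exact Recovery

**Theorem 2.** *Suppose that*

$$\lambda_L(\Omega)\le\frac1{20\,s\,r^{1/4}}. \tag{3}$$

*Let $\mathcal X^0$ be any tensor with $\|(\mathcal Y-\mathcal X^0)_\Omega\|_\infty\le\delta$. Then every solution $\hat{\mathcal X}$ of Eq. (1) satisfies*

$$\|\hat{\mathcal X}-\mathcal X^0\|_F\le13\inf_{\mathcal T\in\mathbb M(r,s)}\|\mathcal X^0-\mathcal T\|_*+51Ls\sqrt{rN}\,\delta .$$

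*For $\delta=0$ the last term is zero, and $L=\infty$ is allowed. In particular, every member of $\mathbb M(r,s)$ is recovered exactly.*

The reason for the difference from matrices is as follows. The trace norm does not penalize, to first order, a perturbation that keeps two of the three mode subspaces. Each slice of such a perturbation, taken along the remaining mode, is incoherent on *both* sides. A slice mask with small defect detects every such matrix. In the matrix case the corresponding objects are single rows, and a sparse row mask misses some incoherent vectors entirely.

The proof also gives a sufficient condition in every order $d\ge3$. With weights $1/d$, recovery is exact if every two-dimensional slice has $\lambda_\infty<1/(2ds\sqrt r)$.

### 4.2 The Main Algorithm

Theorem 2 bounds the total error. A convex refit makes every slice accurate. For a fixed mode $c$, let $\mathcal X[w]=\sum_iw_iX_i$, where the $X_i$ are the mode-$c$ slices of $\mathcal X$.

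**Algorithm 1** Trace Norm Completion with a Slice Refit

**Input:** $\Omega$, $\mathcal Y_\Omega$, $\delta$, and $s$

1. Compute a solution $\hat{\mathcal X}$ of Eq. (1).
2. For each mode $c$ and each mode-$c$ slice, with mask $G$ and data $Y$, compute a minimizer $(w,Z)$ of $\|Z-\hat{\mathcal X}[w]\|_*$ subject to $\|w\|^2\le s/I_c$ and $\|(Z-Y)_G\|_\infty\le\delta$.
3. **Output** a tensor that minimizes the largest rms distance between its slices and the corresponding matrices $Z$.

All three steps are semidefinite programs of polynomial size. Our statements refer to their exact minimizers.

**Theorem 3.** *If Eq. (3) holds with $L<\infty$, then Algorithm 1 is $510Ls^{3/2}r^{3/4}$-stable on $\mathbb M(r,s)$.*

## 5 A Necessary Condition for Stable Completion

**Theorem 4.** *Let $K\ge1$, and let $R\le\min_iI_i/16$ be a positive integer. If some method is $K$-stable on $\mathbb M(R,12R)$, then*

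$$\lambda_{2K}(\Omega)\le C_0K\sqrt{\frac{\log N}{R}}.$$

Theorem 1 follows. With $c_0=1/(400C_0^2)$, Theorem 4 gives Eq. (3) for $L=2K$, and Theorems 2 and 3 apply.

The next result is a converse to Theorem 4. It shows that the defect characterizes stability, and that the hypothesis of Theorem 1 can hold with an absolute constant $K$.

**Theorem 5.** *If $L<\infty$ and $\lambda_L(\Omega)\le1/(20s^2)$, then some method is $\sqrt{8L}$-stable on $\mathbb M(r,s)$.*

For balanced masks, a more familiar hypothesis can replace stability in Theorems 1 and 4. Suppose that each mode-$c$ slice contains at most $B|\Omega|/I_c$ observations, for every $c$. Suppose also that the restricted isometry lower bound

$$\frac{\|\mathcal T-\mathcal T'\|_F^2}{N}\le K^2\,\frac{\|(\mathcal T-\mathcal T')_\Omega\|_F^2}{|\Omega|} \tag{4}$$

holds for all $\mathcal T,\mathcal T'\in\mathbb M(R,12R)$. Then both theorems hold with $K\sqrt B$ in place of $K$.

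## 6 Results for Specific Masks

### 6.1 Holes of Arbitrary Shape

**Theorem 6.** *If at most a fraction $1/(100s^2)$ of each slice is missing, then Eq. (1) with $\delta=0$ exactly recovers every member of $\mathbb M(r,s)$.*

Whole fibers may be missing. Deterministic results for matrices must instead restrict every row and column, as in [20].

The fraction is optimal up to the constant. Let $s$ be an integer, take a cube of side $n=sq$, and erase one $q\times q$ box $S\times S'$ from the first mode-1 slice. The tensors

$$\mathbf 1\otimes\mathbf 1_S\otimes\mathbf 1_{S'}\quad\text{and}\quad(\mathbf 1-2e_1)\otimes\mathbf 1_S\otimes\mathbf 1_{S'} \tag{5}$$

belong to $\mathbb M(1,s)$ and agree on $\Omega$. Each slice has lost at most a fraction $1/s^2$ of its entries.

### 6.2 Model Comparison: Tensor Trace Norm Versus Matrix Trace Norm

Suppose that a mode-$c$ fiber has at least $I_c/s$ missing entries, and let $u$ be their indicator. The product of $u$ with all-ones vectors in the other modes lies in $\mathbb M(1,s)$. Setting that one fiber to zero preserves the observations. It lowers the trace norm of the mode-$c$ unfolding and of each slice containing the fiber. Hence both matrix methods tested in [1] need more than $(1-1/s)N$ entries to recover all of $\mathbb M(1,s)$.

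The tensor program needs far fewer. Let $\Gamma$ be a group of order $n$, let $S\subset\Gamma$, and consider the Cayley hypergraph [21]

$$\Omega=\{(x,y,z)\in\Gamma^3:xyz\in S\}.$$

Up to row and column permutations, every slice is the adjacency matrix of the Cayley graph of $S$. For every prime $p\equiv1\pmod4$, there are infinitely many explicit pairs $(\Gamma,S)$ with $|S|=p+1$ whose nontrivial eigenvalues are at most $2\sqrt p$ in absolute value [22]. The constant weights $n/|S|$ give $\lambda_1(\Omega)\le2/\sqrt{p+1}$, so Eq. (3) holds once $p+1\ge1600s^2\sqrt r$.

For fixed $r$ and $s$, the tensor program thus recovers the whole class from $O(n^2)$ entries. For $s\ge2$, the matrix methods need more than $n^3/2$. This is a worst-case form of the advantage observed in [1].

### 6.3 Model Comparison: Trace Norm Versus Uniqueness

**Proposition 7.** *(a) If $\lambda_\infty(\Omega)<1/(\sqrt6\,s)$, then no two distinct members of $\mathbb M(r,s)$ agree on $\Omega$.*

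*(b) Let $r=\ell^4$ for an integer $\ell\ge5$, and let $s\ge r$ be an integer. There are arbitrarily large cubic masks with $\lambda_1(\Omega)\le\sqrt5/(sr^{1/8})$ on which Eq. (1) with $\delta=0$ fails for a member of $\mathbb M(r,s)$.*

The mask used for Eq. (5) has defect at most $1/s$, so (a) is sharp up to the constant. Part (b) shows that a power of $r$ is needed in Eq. (3). It also shows that the trace norm can lose a polynomial factor compared with uniqueness.

## 7 Conclusion

For incoherent third-order tensors, one computable number determines whether a mask allows stable completion, up to polynomial changes of the parameters and a logarithm. The original trace norm program is exact whenever this number is small.

Three questions remain. The best exponent of $r$ in Eq. (3) lies between $1/8$ and $1/4$, and we have not determined it. Our comparison with all methods assumes stability, and we do not prove it from uniqueness alone. For orders above three we obtain only a sufficient condition.

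## Appendix A: Two Lemmas

For any matrix $A$ and vectors $x_j,y_k$, applying the spectral norm to each coordinate and then Cauchy–Schwarz gives

$$\Big|\sum_{j,k}A_{jk}\langle x_j,y_k\rangle\Big|\le\|A\|\Big(\sum_j\|x_j\|^2\Big)^{1/2}\Big(\sum_k\|y_k\|^2\Big)^{1/2}. \tag{6}$$

**Lemma 1.** *Let $A\in\mathbb R^{m\times n}$ satisfy $\|A\|\le\lambda\sqrt{mn}$. Let $P$ and $P'$ project onto $s$-incoherent subspaces of $\mathbb R^m$ and $\mathbb R^n$.*

*(a) If $X=PX$ and $Y=YP'$, then $|\langle A,X\circ Y\rangle|\le\lambda s\|X\|_F\|Y\|_F$.*

*(b) If $Y=YP'$, then $\|x^\top(A\circ Y)\|^2\le\lambda^2sm\sum_jx_j^2\|e_j^\top Y\|^2$ for every $x\in\mathbb R^m$.*

*(c) If $X_{jk}=\langle x_j,y_k\rangle$ and $\max_j\|x_j\|\max_k\|y_k\|\le\gamma$, then $\|A\circ X\|\le\gamma\|A\|$.*

*Proof.* For (a), use Eq. (6) with
$$X_{jk}Y_{jk}=\langle Pe_j\otimes Y^\top e_j,\ Xe_k\otimes P'e_k\rangle .$$
For (b), test against a unit vector $y$ and use $x_jY_{jk}y_k=\langle x_jY^\top e_j,\,y_kP'e_k\rangle$. For (c), test against unit vectors $u,v$ and apply Eq. (6) to $u_jx_j$ and $v_ky_k$. ∎

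Write $\lambda=\lambda_L(\Omega)$. Let $\mathcal A^c$ be the tensor whose mode-$c$ slices are $A_i=J-W_i$, where $W_i$ is optimal in Eq. (2). Call a tensor *flat in mode $a$* if its mode-$a$ fibers lie in some $s$-incoherent subspace.

**Lemma 2.** *Let $\mathcal Z$ be flat in modes $a$ and $b$, and let $\mathcal B=\mathcal A^c\circ\mathcal Z$.*

*(a) $\|\mathcal B_{(a)}\|\le\lambda s\|\mathcal Z_{(a)}\|$, and likewise for mode $b$.*

*(b) $|\langle\mathcal B,\mathcal X\rangle|\le\lambda s\|\mathcal Z\|_F\|\mathcal X\|_F$ if $\mathcal X$ is flat in mode $a$ or in mode $b$.*

*(c) $|\langle\mathcal Z-\mathcal B,\mathcal H\rangle|\le Ls\sqrt N\|\mathcal H_\Omega\|_\infty\|\mathcal Z\|_F$ for every $\mathcal H$. The left side is zero if $\mathcal H_\Omega=0$.*

*Proof.* For a unit vector $x$, sum Lemma 1(b) over the mode-$c$ slices $Z_i$ to get
$$\|x^\top\mathcal B_{(a)}\|^2\le\lambda^2sI_a\sum_jx_j^2\|e_j^\top\mathcal Z_{(a)}\|^2 .$$
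Flatness in mode $a$ gives $\|e_j^\top\mathcal Z_{(a)}\|^2\le(s/I_a)\|\mathcal Z_{(a)}\|^2$, which proves (a). Part (b) follows by summing Lemma 1(a) over the slices and using Cauchy–Schwarz.

For (c), the slices of $\mathcal Z-\mathcal B$ are $W_i\circ Z_i$, so this tensor is supported on $\Omega$. Now use
$$\|W_i\|_1\le LI_aI_b,\qquad\|Z_i\|_\infty\le\frac{s\|Z_i\|_F}{\sqrt{I_aI_b}},\qquad\sum_i\|Z_i\|_F\le\sqrt{I_c}\|\mathcal Z\|_F.\qquad∎$$

## Appendix B: Proofs of Theorems 2 and 3

Fix $\mathcal T\in\mathbb M(r,s)$. Let $P_i$ act in mode $i$ as the projector onto the column space of $\mathcal T_{(i)}$. Put $Q_i=\mathrm{Id}-P_i$ and $\Pi_c=P_aP_b$. Operators in different modes commute. For a tensor $\mathcal H$, define

$$\mathcal N_i=Q_i(\mathrm{Id}-\Pi_i)\mathcal H,\qquad t_i=\|(\mathcal N_i)_{(i)}\|_*,\qquad t=\sum_it_i,\qquad h=\max_i\|\Pi_i\mathcal H\|_F .$$

Expanding $\mathrm{Id}=P_aP_b+Q_a+P_aQ_b$ gives

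$$\mathcal H=\Pi_c\mathcal H+Q_a\Pi_a\mathcal H+Q_b\Pi_b\mathcal H+\mathcal N_a+P_a\mathcal N_b. \tag{7}$$

In particular, $\|\mathcal H\|_F\le3h+t$.

Let $\mathcal T_{(i)}=U\Sigma V^\top$ be a compact SVD, and let $\mathcal E^i$ be the tensor with mode-$i$ unfolding $UV^\top$. Then $\mathcal E^i=P_1P_2P_3\mathcal E^i$ and $\|\mathcal E^i\|_F\le\sqrt r$. The subgradients of the matrix trace norm at $\mathcal T_{(i)}$ are the matrices $UV^\top+D$ with $\|D\|\le1$, $U^\top D=0$ and $DV=0$ [2]. Since $\Pi_i$ fixes the rows of $\mathcal T_{(i)}$, they give

$$\|\mathcal T+\mathcal H\|_*\ge\|\mathcal T\|_*+\frac t3-\max_i|\langle\mathcal E^i,\mathcal H\rangle|. \tag{8}$$

**Proof of Theorem 2.** Take $\mathcal H=\hat{\mathcal X}-\mathcal X^0$, so that $\|\mathcal H_\Omega\|_\infty\le2\delta$. Put $\nu=2Ls\sqrt N\delta$, with $\nu=0$ if $\delta=0$.

*Step 1: a basic inequality.* Let $\mathcal Z=\Pi_c\mathcal Z$ and $\mathcal B=\mathcal A^c\circ\mathcal Z$. We pair $\mathcal B$ with Eq. (7). Each of the first three terms is flat in mode $a$ or $b$ and has Frobenius norm at most $h$, so Lemma 2(b) applies. The last two terms have trace norm at most $t_a$ in mode $a$ and at most $t_b$ in mode $b$, respectively, so Lemma 2(a) applies. Adding Lemma 2(c), we obtain

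$$|\langle\mathcal Z,\mathcal H\rangle|\le\lambda s\max\{\|\mathcal Z_{(a)}\|,\|\mathcal Z_{(b)}\|\}\,t+(3\lambda sh+\nu)\|\mathcal Z\|_F. \tag{9}$$

Choosing $\mathcal Z=\Pi_c\mathcal H$ for each $c$ gives $h\le\lambda st+3\lambda sh+\nu$. Since $\lambda s\le1/6$,

$$h\le2\lambda st+2\nu,\qquad3\lambda sh+\nu\le6\lambda^2s^2t+2\nu. \tag{10}$$

*Step 2: splitting the subgradient.* By symmetry, consider $\mathcal E=\mathcal E^1$. Let $F$ act in mode 2 as the projector onto the left singular vectors of $\mathcal E_{(2)}$ with singular values above $r^{1/4}$. Its rank is at most $\sqrt r$. Put $\mathcal E'=\mathcal E-F\mathcal E$ and $\mathcal E''=F\mathcal E$. Both are fixed by $P_1P_2P_3$, and both have spectral norm at most 1 in mode 1.

By construction, $\|\mathcal E'_{(2)}\|\le r^{1/4}$. Contracting $\mathcal E''$ with a unit vector in mode 3 gives a matrix of rank at most $\sqrt r$ and spectral norm at most 1. Its Frobenius norm is at most $r^{1/4}$, so $\|\mathcal E''_{(3)}\|\le r^{1/4}$.

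Apply Eq. (9) to $\mathcal E'$ with $c=3$ and to $\mathcal E''$ with $c=2$. Since $\|\mathcal E'\|_F+\|\mathcal E''\|_F\le\sqrt{2r}$, Eqs. (10) and (3) give

$$|\langle\mathcal E,\mathcal H\rangle|\le2\lambda sr^{1/4}t+\sqrt{2r}\,(6\lambda^2s^2t+2\nu)\le\frac t8+3\sqrt r\,\nu .$$

*Step 3: conclusion.* Let $e=\|\mathcal X^0-\mathcal T\|_*$. Since $\mathcal X^0$ is feasible,
$$\|\mathcal T+\mathcal H\|_*\le\|\hat{\mathcal X}\|_*+e\le\|\mathcal X^0\|_*+e\le\|\mathcal T\|_*+2e .$$
Eq. (8) then gives $t/5\le2e+3\sqrt r\,\nu$, that is,

$$t\le10e+15\sqrt r\,\nu. \tag{11}$$

Finally, $\|\mathcal H\|_F\le3h+t\le1.3\,t+6\nu\le13e+25.5\sqrt r\,\nu$. ∎

**Higher orders.** In order $d\ge3$, take $\delta=0$ and $\mathcal X^0=\mathcal T$. Define $\Pi_i=\prod_{j\ne i}P_j$ and $h=\max_{a\ne b}\|P_aP_b\mathcal H\|_F$. Then $\|\Pi_i\mathcal H\|_F\le h$, because $\Pi_i$ has at least two factors. Replace $\Pi_c$ by $P_aP_b$ and use the two-dimensional slices in modes $a,b$. Eq. (7), Lemma 2 and Step 1 are unchanged.

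Hence $|\langle\mathcal E^i,\mathcal H\rangle|\le\sqrt r\,h\le2\lambda s\sqrt r\,t$, and Eq. (8) holds with $t/d$ in place of $t/3$. If $\lambda s\sqrt r<1/(2d)$, optimality forces $t=0$. Then $h=0$ and $\mathcal H=0$.

**Proof of Theorem 3.** Take $\mathcal X^0=\mathcal T$ above. Eqs. (3), (10) and (11) give $t\le15\sqrt r\,\nu$ and $h\le3.5\,r^{1/4}\nu$. Fix a mode $c$. Contracting any of the first three terms of Eq. (7) in that mode gives a matrix of rank at most $r$. Thus, for $\|w\|^2\le s/I_c$,

$$\|\mathcal H[w]\|_*\le\|w\|(3\sqrt r\,h+t)\le\tau:=51Ls^{3/2}r^{3/4}\delta\sqrt{I_aI_b}.$$

Consider the slice $T_i=\mathcal T[P_ce_i]$. The pair $(P_ce_i,T_i)$ is feasible in line 2 of the algorithm and has value at most $\tau$. For the minimizer $(w,Z)$, write $Z-T_i=D+D'$, where

$$D=\mathcal T[w]-T_i,\qquad D'=(Z-\hat{\mathcal X}[w])+\mathcal H[w].$$

Then $D=P_aDP_b$ and $\|D'\|_*\le2\tau$. With the weights of this slice,

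$$\|D\|_F^2=\langle A_i,D\circ D\rangle+\langle W_i\circ D,Z-T_i\rangle-\langle W_i\circ D,D'\rangle .$$

The first term is at most $\lambda s\|D\|_F^2$ by Lemma 1(a). The second is at most $2\delta Ls\sqrt{I_aI_b}\|D\|_F\le\tau\|D\|_F/25$. Lemma 1(c) gives $\|W_i\circ D\|\le(1+\lambda s)\|D\|_F$, so the third is at most $2.1\tau\|D\|_F$ in absolute value. Since $\lambda s\le1/20$, we get $\|D\|_F\le3\tau$ and $\|Z-T_i\|_F\le5\tau$.

Thus $\mathcal T$ has value at most $255Ls^{3/2}r^{3/4}\delta$ in line 3. By the triangle inequality, every slice of the output is within twice this amount of $\mathcal T$ in rms. ∎

## Appendix C: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** The defect is at most 1. By increasing $C_0$, we may therefore assume that $R$ exceeds a large constant times $\log N$. Fix a slice $G\subset[m]\times[n]$, say the $i$-th slice in mode 1.

*Step 1: reduction to one slice.* Let $X$ have rank at most $R$ and $12R$-incoherent row and column spaces. The tensors $\mathbf 1\otimes X$ and $(\mathbf 1-2e_i)\otimes X$ lie in $\mathbb M(R,12R)$. On $\Omega$, their midpoint is within $\|X_G\|_\infty$ of both. Applying the stable method to these data gives

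$$\operatorname{rms}(X)\le K\|X_G\|_\infty. \tag{12}$$

Under the alternative hypothesis of Section 5, Eq. (4) for the same pair gives Eq. (12) with $K\sqrt B$. The rest of the proof uses only Eq. (12).

*Step 2: duality.* The minimax theorem applied to Eq. (2) gives

$$\lambda_{2K}(G)=\max_{\|Z\|_*\le\sqrt{mn}}\ \frac{\langle J,Z\rangle}{mn}-2K\|Z_G\|_\infty .$$

Let $Z$ attain the maximum. By the SVD, $Z_{jk}=\langle x_j,y_k\rangle$ with $\sum_j\|x_j\|^2\le m$ and $\sum_k\|y_k\|^2\le n$. Put

$$\xi_j=\sqrt{1+\|x_j\|^2},\qquad\zeta_k=\sqrt{1+\|y_k\|^2},\qquad Z'_{jk}=\frac{Z_{jk}}{\xi_j\zeta_k}.$$

Then $\|Z'_G\|_\infty\le\|Z_G\|_\infty$. Cauchy–Schwarz gives $\langle J,Z\rangle/(mn)\le2\operatorname{rms}(Z')$.

*Step 3: an incoherent approximation of rank $R$.* Let $\Phi$ be a standard Gaussian matrix with $R$ rows. Let $g_j,g'_k\in\mathbb R^R$ be standard Gaussian vectors, all independent of each other and of $\Phi$. Define

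$$u_j=\Phi x_j/\xi_j+g_j,\qquad v_k=\Phi y_k/\zeta_k+g'_k,\qquad X_{jk}=\langle u_j,v_k\rangle/R .$$

Each $X_{jk}$ is an average of $R$ independent products of two Gaussians, with variances at most 2 and covariance $Z'_{jk}$. The numbers $\|u_j\|^2/R$ and $\|v_k\|^2/R$ are averages of the same kind, with means at most 2. Bernstein's inequality for subexponential variables [23, Section 2.8] and a union bound show that, with probability at least $3/4$,

$$\|X-Z'\|_\infty\le\epsilon:=C\sqrt{\frac{\log N}R},\qquad\|u_j\|^2,\ \|v_k\|^2\le3R\quad\text{for all }j,k.$$

Let $U$ be the matrix with rows $u_j^\top$. Condition on $\Phi$. Project the columns of $U$ onto an $(m-R)$-dimensional subspace orthogonal to the columns of the part that involves $\Phi$. This produces an $(m-R)\times R$ standard Gaussian matrix. Its least singular value is at least $\sqrt{m-R}-\sqrt R-\theta$ with probability at least $1-e^{-\theta^2/2}$ [24, Theorem II.13].

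Take $\theta=\sqrt m/5$ and use $R\le m/16$. Then $U^\top U\succeq(m/4)\,\mathrm{Id}$ with probability at least $7/8$, and the analogous bound holds for the $v_k$. All these events occur together with positive probability. On their intersection,

$$u_j^\top(U^\top U)^{-1}u_j\le12R/m .$$

Hence the column space of $X$ is $12R$-incoherent, and so is its row space.

Eq. (12) now gives $\operatorname{rms}(Z')-\epsilon\le K(\|Z_G\|_\infty+\epsilon)$. By Step 2, $\lambda_{2K}(G)\le2(K+1)\epsilon\le4K\epsilon$. ∎

**Proof of Theorem 5.** The method returns any $\mathcal T'\in\mathbb M(r,s)$ that fits the data within $\delta$. Let $P'_i$ be its mode projectors, let $\mathcal X=\mathcal T-\mathcal T'$, and let $\rho$ be the largest rms of a slice of $\mathcal X$. For $a\ne b$, the operator $(\mathrm{Id}-P_a)(\mathrm{Id}-P'_b)$ annihilates both tensors. Therefore

$$\mathcal X=P_a\mathcal X+P'_b\mathcal X-P_aP'_b\mathcal X. \tag{13}$$

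A mode-$c$ fiber of either of the first two terms is a slice of $\mathcal X$ contracted with a projected basis vector. It has norm at most $\rho\sqrt{sI_c}$. A mode-$c$ fiber of the third term has norm at most $s\|\mathcal X\|_F/\sqrt{I_aI_b}\le s\rho\sqrt{I_c}$. So, for every $c$, the mode-$c$ fibers of $\mathcal X$ have norm at most $3s\rho\sqrt{I_c}$.

Let $X$ be a slice with rms $\rho$, of size $I_a\times I_b$. Let $W$ be its optimal weights and $A=J-W$. By Eq. (13), $X=P_aX+XP'_b-P_aXP'_b$. These three matrices satisfy Lemma 1(c) with $\gamma=3s^{3/2}\rho$, $3s^{3/2}\rho$ and $s\rho$. Hence $\|A\circ X\|\le7s^{3/2}\rho\lambda\sqrt{I_aI_b}$. Also $X$ has rank at most $2s$, so $\|X\|_*\le\rho\sqrt{2sI_aI_b}$. It follows that

$$\rho^2=\frac{\langle W,X\circ X\rangle+\langle A\circ X,X\rangle}{I_aI_b}\le4L\delta^2+10\lambda s^2\rho^2 .$$

Since $10\lambda s^2\le1/2$, we have $\rho\le\sqrt{8L}\,\delta$. ∎

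## Appendix D: Proofs for Section 6

**Proof of Theorem 6.** Put $\epsilon=1/(100s^2)$, let $\mathcal H_\Omega=0$, and use the notation of Appendix B. Let $\phi(\mathcal Z)$ be the maximum, over all modes $c$ and all mode-$c$ fibers $z$ of $\mathcal Z$, of $\sqrt{N/I_c}\,\|z\|$. Define

$$\kappa=\max\{|\langle\mathcal Z,\mathcal H\rangle|:\ \phi(\mathcal Z)\le1,\ \mathcal Z=\Pi_c\mathcal Z\text{ for some }c\}.$$

Take such a $\mathcal Z$ and put $\mathcal B=\mathcal Z_{\bar\Omega}$. Fix any mode $c$, and index its fibers by $f$. For unit vectors $x,y$,

$$|x^\top\mathcal B_{(c)}y|^2\le\Big(\sum_{(i,f)\in\bar\Omega}x_i^2\Big)\Big(\sum_{i,f}y_f^2z_{if}^2\Big)\le\frac{\epsilon N}{I_c}\cdot\frac{I_c}N=\epsilon .$$

Flatness gives $\|\mathcal Z\|_\infty\le\sqrt{s/N}$. Hence each mode-$c$ slice $B_i$ has Frobenius norm at most $\sqrt{\epsilon s/I_c}$.

The first bound shows that the mode-$c$ fibers of $\Pi_c\mathcal B$ have norm at most $s\sqrt{\epsilon/(I_aI_b)}$. Its other fibers are the columns and rows of the matrices $P_aB_iP_b$. By the second bound, these have norm at most $s\sqrt{\epsilon/(I_bI_c)}$ and $s\sqrt{\epsilon/(I_aI_c)}$, respectively. Thus $\phi(\Pi_c\mathcal B)\le s\sqrt\epsilon$ for every $c$. Since $P_1P_2P_3=P_c\Pi_c$ for every $c$, the same bound holds for $P_1P_2P_3\mathcal B$.

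The first three terms of Eq. (7) sum to $(\Pi_1+\Pi_2+\Pi_3-2P_1P_2P_3)\mathcal H$. As $\langle\mathcal Z,\mathcal H\rangle=\langle\mathcal B,\mathcal H\rangle$, we conclude that

$$\kappa\le5s\sqrt\epsilon\,\kappa+\sqrt\epsilon\,t,\qquad\text{so}\qquad s\kappa\le t/5 .$$

The pairing of $\mathcal E^i$ with any product of unit vectors is at most 1. Together with $\mathcal E^i=P_1P_2P_3\mathcal E^i$, this gives $\phi(\mathcal E^i)\le s$. By Eq. (8),
$$\|\mathcal T+\mathcal H\|_*\ge\|\mathcal T\|_*+\frac t3-\frac t5 .$$
If $t=0$, then $\kappa=0$, so $h=0$ and $\mathcal H=0$. Hence $\mathcal T$ is the unique minimizer. ∎

**Proof of Proposition 7.** (a) Suppose that $\mathcal X=\mathcal T-\mathcal T'$ vanishes on $\Omega$. For $a\ne b$, the orthogonal parts $P_a\mathcal X$ and $Q_a\mathcal X=-Q_a\mathcal T'$ are flat in modes $a$ and $b$, respectively. By Lemma 2(b) and (c), every $\mathcal Z$ that is flat in two modes satisfies

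$$|\langle\mathcal Z,\mathcal X\rangle|\le\sqrt2\,\lambda s\|\mathcal Z\|_F\|\mathcal X\|_F .$$

Now $\mathcal X$ is the orthogonal sum of $P_1P_2\mathcal X$, $P_1Q_2\mathcal X$ and $Q_1\mathcal X$. These are flat in modes $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Taking each of them as $\mathcal Z$ gives $\|\mathcal X\|_F^2\le6\lambda^2s^2\|\mathcal X\|_F^2$, so $\mathcal X=0$.

(b) Put $k=\ell^2$ and $\theta=5/\ell$. Let $q$ be a multiple of $\ell$, and let the cube have side $n=sq$. In modes 1, 2 and 3, choose disjoint index blocks $S_\alpha$, $S_{\alpha\beta}$ and $S'_\beta$ of size $q$, for $1\le\alpha,\beta\le k$.

For $M\in\mathbb R^{q\times q}$, define $\mathcal T_M$ as follows. On each box $S_\alpha\times S_{\alpha\beta}\times S'_\beta$, every mode-2 slice equals $M$. Outside these boxes the tensor is zero. Then $\mathcal T_J\in\mathbb M(r,s)$.

The mode-2 unfolding of $\mathcal T_M$ is block diagonal with $k^2$ rank-one blocks. Each of the other two has $k$ blocks, and each block consists of $kq$ copies of $M$ or $M^\top$ side by side. Therefore

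$$3\|\mathcal T_M\|_*=\sqrt q\,\big(k^2\|M\|_F+2k^{3/2}\|M\|_*\big).$$

Let $M$ be $J$ with a $\theta q\times\theta q$ corner set to zero, and let $\Omega$ be the set on which $\mathcal T_M=\mathcal T_J$. In each slice, the missing set consists of boxes with disjoint rows and disjoint columns, each of area at most $\theta q^2$. Unit weights on the observed entries give

$$\lambda_1(\Omega)\le\frac{\sqrt\theta\,q}{n}=\frac{\sqrt5}{s\,r^{1/8}}.$$

Finally, $\|M\|_F\le q(1-\theta^2/2)$ and $\|M\|_*\le q(1+\theta)$. Hence

$$3\big(\|\mathcal T_M\|_*-\|\mathcal T_J\|_*\big)\le q^{3/2}k^{3/2}\theta\,(2-\ell\theta/2)<0,$$

and $\mathcal T_J$ is not a minimizer. ∎
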